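\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hen}{\mathrm{h}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}
\title{Secure Communication over Interference Channel:\\ What Does a Rational Cross Ratio Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-user symmetric real Gaussian interference channel with confidential messages, under weak secrecy and full channel knowledge. Chen found its secure sum generalized degrees-of-freedom (GDoF) for almost all normalized gains $h_{kl}\in(1,2]$. We identify the remaining channels and determine their loss to first order. The formula fails exactly when the interference-to-signal ratio $\alpha$ equals $1$ and the cross ratio $\lambda=h_{11}h_{22}/(h_{12}h_{21})$ is rational. For $\lambda=p/q$ in lowest terms, the lower and upper secure sum GDoF are then both
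\[
\frac23-\frac{2+o(1)}{9p^2\ln p},\qquad p\to\infty .
\]
We also show that, for $\alpha=1$, the secure sum capacity stays within a bounded gap of $\frac13\ln P$ at all powers $P\ge1$ if and only if $\ln(1/|\lambda-p/q|)\le Cq^2\ln 2q$ for some $C$ and all fractions $p/q$.
\end{abstract}

\section{Introduction}

Information-theoretic secrecy goes back to Shannon \cite{Shannon} and to Wyner's wiretap channel \cite{Wyner}. When a network has several transmitters, one of them can protect another's message by cooperative jamming \cite{TY,LMSY}. For the two-user Gaussian interference channel with confidential messages, Xie and Ulukus \cite{XU} combined jamming with alignment and obtained the secure sum degrees-of-freedom, $2/3$, for almost all gains. Chen \cite[Theorem~1]{Chen} extended this to the secure sum GDoF of the symmetric channel for every interference-to-signal ratio $\alpha$, again for almost all gains.

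For $3/4\le\alpha\le3/2$, the proof in \cite{Chen} discards a set of gains of small measure, which depends on the power. It does not say whether a given channel obeys the formula, or how much is lost if it does not. We show that the formula fails only when $\alpha=1$ and the cross ratio is a rational $p/q$. Our main result is that the loss there is asymptotic to $2/(9p^2\ln p)$ as $p\to\infty$. The bounds hold at finite power, so they also decide exactly which symmetric channels have a constant-gap approximation by Chen's formula.

At a rational cross ratio, a layered lattice scheme carries about $\ln p$ nats per layer and leaks a constant amount through the carries. This gives a loss of order $1/\ln p$. Our scheme links the layers of the two users into a chain, in which a jamming signal of the other user hides each carry. For the converse, we prove an asymptotic entropy power inequality for discrete variables. The role of the dimension is played by the entropy growth under the map $(V,V')\mapsto pV+qV'$.

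{\bf Some related works:} He and Yener \cite{HY} obtained positive secure degrees-of-freedom for fully connected non-degraded channels, including rational ones, with a leakage of at most one bit per layer. Finite-power lattice schemes appear in \cite{BSP} and, for related wiretap models, in \cite{FW}. Later GDoF work treats an added helper \cite{CL} and the Z channel \cite{CJ}. Without secrecy, Etkin and Ordentlich \cite{EO} discovered a loss at rational gains for three or more users. It was studied through sumset entropy inequalities in \cite{WSV,SB}; see also \cite{Bukh,Tao} on sums of dilates. Our single-layer alignment is that of \cite{XU,Chen}, and our converse begins with their bounds. Applying a fibring inequality to a near-minimizer is an idea of Gowers, Green, Manners and Tao \cite{GGMT}, related to the doubling argument of Geng and Nair \cite{GN}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. The scheme is in Section~\ref{sec:scheme} and the converse in Sections~\ref{sec:conv} and~\ref{sec:ent}. Information is measured in nats, $\ln^+x=\max\{0,\ln x\}$, and $\fl{\cdot}$ acts on each coordinate. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. Outside Section~\ref{sec:ent}, implied constants are absolute. Fractions $p/q$ are positive and in lowest terms.

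\section{System model and preliminaries}\label{sec:model}

\subsection{Gaussian interference channel}

For $\{k,l\}=\{1,2\}$, receiver $k$ observes
\[
y_k(t)=\sqrt P\,h_{kk}x_k(t)+\sqrt{P^\alpha}\,h_{kl}x_l(t)+z_k(t).
\]
Here $P\ge1$, $\alpha\ge0$, the noise is i.i.d.\ $\mathcal N(0,1)$, and each input has average power at most one. The four gains lie in $(1,2]$ and are known to all nodes. The messages $w_1,w_2$ are independent and uniform, and each encoder has its own private randomness. A rate pair is achievable if the error probabilities and the leakages $I(w_k;y_l^n)/n$ can be made arbitrarily small. Let $C_{\rm sum}$ be the secure sum capacity, and put
\[
m=\tfrac12\ln P,\qquad \lambda=\frac{h_{11}h_{22}}{h_{12}h_{21}}\in(\tfrac14,4).
\]
The lower and upper secure sum GDoF, $\underline d_{\rm sum}$ and $\overline d_{\rm sum}$, are the lower and upper limits of $C_{\rm sum}/m$ as $P\to\infty$. The six-piece curve of \cite[Theorem~1]{Chen} can be written as
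\[
d^\star(\alpha)=2(1-\alpha)^++2r(\alpha),\qquad r(\alpha)=\bigl(\min\{\alpha/3,\ 3\alpha-2,\ 2-\alpha\}\bigr)^+ .
\]
We study the gap $\Gamma=d^\star(\alpha)m-C_{\rm sum}$.

\subsection{Two known bounds}

The outer bound \cite[Lemma~8]{Chen} holds for all gains, and by concavity also under an average power constraint. It gives
\begin{equation}\label{eq:outer}
\Gamma\ge-O(1).
\end{equation}

For achievability we apply \cite[Theorem~2]{LMSY} to blocks of $b$ channel uses, in its usual extension to Gaussian channels. Let $(v_1,x_1)$ and $(v_2,x_2)$ be independent given a time-sharing variable $\omega$, with $x_k\in\R^b$ and $\E\|x_k\|^2\le b$. Then the rates
\begin{equation}\label{eq:inner}
R_k=\tfrac1b\bigl[I(v_k;y_k|\omega)-I(v_k;y_l|v_l,\omega)\bigr]
\end{equation}
are achievable whenever both are positive.

\section{Main results}\label{sec:main}

In this section, $o(1)$ is bounded in magnitude by a function of $p$ alone that vanishes as $p\to\infty$.

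\begin{theorem}\label{thm:gdof}
Consider the symmetric channel of Section~\ref{sec:model}, with any gains in $(1,2]$.
\begin{enumerate}
\item[(i)] If $\alpha\ne1$ or $\lambda$ is irrational, then $\underline d_{\rm sum}=\overline d_{\rm sum}=d^\star(\alpha)$.
\item[(ii)] If $\alpha=1$ and $\lambda=p/q$, then $\overline d_{\rm sum}<d^\star(1)=2/3$. As $p\to\infty$, both $\underline d_{\rm sum}$ and $\overline d_{\rm sum}$ are
\[
\frac23-\frac{2+o(1)}{9p^2\ln p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\alpha\neq1$ use \eqref{eq:outer} and Lemma~\ref{lm:ach1}. Let $\alpha=1$. By Dirichlet's theorem, for every $m$ there is a fraction with
\begin{equation}\label{eq:dir}
q\le e^{m/3},\qquad |\lambda-p/q|\le e^{-m/3}/q .
\end{equation}
If $\lambda$ is irrational, then $q\to\infty$ with $m$, so Lemma~\ref{lm:ach2} and \eqref{eq:outer} give $\Gamma/m\to0$. If $\lambda=p/q$, then Lemmas~\ref{lm:ach2} and~\ref{lm:conv} apply to this fraction for all large $m$.
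\end{proof}

The leading term depends on the numerator alone. For the finite-power result, define
\[
\Omega(\lambda)=\sup_{p/q}\ \frac{\ln^+\bigl(1/|\lambda-p/q|\bigr)}{q^2\ln 2q}\in[0,\infty].
\]

\begin{theorem}\label{thm:gap}
Let $\alpha=1$, with any gains in $(1,2]$.
\begin{enumerate}
\item[(i)] If $p\ge2$, $q\le P^{1/6}$ and $|\lambda-p/q|\le P^{-1/2}$, then
\[
C_{\rm sum}=\Bigl(\frac23-\frac{2+o(1)}{9p^2\ln p}\Bigr)m+O(1).
\]
\item[(ii)] For absolute constants $c,C>0$,
\[
c\,\Omega(\lambda)-C\le\sup_{P\ge1}\Gamma\le C\bigl(1+\Omega(\lambda)\bigr).
\]
In particular, the gap is bounded in $P$ if and only if $\Omega(\lambda)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses of (i) imply \eqref{eq:dir}, so Lemmas~\ref{lm:ach2} and~\ref{lm:conv} apply. For the upper bound in (ii), apply Lemma~\ref{lm:ach2} to a fraction satisfying \eqref{eq:dir}, for which $m\le3\ln(1/|\lambda-p/q|)$. For the lower bound, apply Lemma~\ref{lm:conv} to each fraction within distance one of $\lambda$. Take $m=\ln(1/|\lambda-p/q|)$, or let $m\to\infty$ if $\lambda=p/q$.
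\end{proof}

Every irrational $\lambda$ that is not a Liouville number has $\Omega(\lambda)<\infty$. The set $\{\Omega=\infty\}$ is nevertheless a dense $G_\delta$. So uncountably many cross ratios have GDoF $2/3$ and an unbounded gap. For $\alpha\ne1$ the gap is always bounded, by Lemma~\ref{lm:ach1}.

\section{Cooperative Jamming Scheme}\label{sec:scheme}

We use Gaussian vectors whose residues modulo a lattice are public, as in the dithered shaping of \cite{CDL}. A random projection then maps them to channel inputs. Two lemmas, proved in the appendices, supply the estimates.

\begin{lemma}\label{lm:lat}
There are lattices $\Lambda\subset\R^d$ with the following properties as $d\to\infty$, for fixed $v,c,\tau>0$.
\begin{enumerate}
\item[(a)] If $Z$ is Gaussian with covariance $v^2I$, then $\hen(Z\bmod c\Lambda)=\frac d2\ln(2\pi e\min\{v,c\}^2)+o(d)$.
\item[(b)] Let $Z$ lie in a coset of $c\Lambda$ determined by $D$. If $\E\|s-Z-\phi(D)\|^2=O(dc^2)$ for some function $\phi$, then
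\[
I(Z;\fl{s/\tau}\,|D)\ge H(Z|D)-d\ln^+(\tau/c)-O(d).
\]
\end{enumerate}
\end{lemma}

For Gaussian $Z$ with $v\ge c$, and $c'$ an integer multiple of $c$, part (a) gives
\begin{equation}\label{eq:res}
\begin{split}
H(Z\bmod c'\Lambda\,|\,Z\bmod c\Lambda)&=d\ln(\min\{v,c'\}/c)+o(d),\\
H(Z\,|\,Z\bmod c\Lambda)&=d\ln(v/c)+o(d).
\end{split}
\end{equation}

\begin{lemma}\label{lm:proj}
Let $s\in\R^{d'}$, $d'\in\{d,2d\}$, have finite second moment. Let $0<b\le d$ and $M\ge0$, and suppose that
\[
H(\fl{e^{-t}s}\,|D)\ge b(M-t)-O(d)\quad\text{for all integers }0\le t\le M .
\]
Stack $\nu$ i.i.d.\ copies of $(s,D)$. Let $\Theta$ be an independent $\fl{\nu b}\times\nu d'$ matrix with i.i.d.\ $\mathcal N(0,1/(\nu d'))$ entries, and let $z$ be standard Gaussian noise. Then
\[
\liminf_{\nu\to\infty}\tfrac1\nu I(s^\nu;\Theta s^\nu+z\,|\,\Theta,D^\nu)\ge bM-O(d).
\]
\end{lemma}

In each scheme, transmitter $k$ forms a vector $\xi_k$ with $\E\|\xi_k\|^2=O(d)$. It sends $c_0\Theta\xi_k^\nu$, where the absolute constant $c_0$ makes the power at most $1/2$. The public residues form $D$, and $\omega=(\Theta,D^\nu)$ in \eqref{eq:inner}. Since $\omega$ is a time-sharing variable, no shared secret is involved. We let $\nu\to\infty$ and then $d\to\infty$. Information quantities below are stated per copy, and one copy occupies $b$ channel uses.

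\subsection{Rate analysis when $\alpha\neq1$}

\begin{lemma}\label{lm:ach1}
If $\alpha\ne1$, then $\Gamma\le O(1+1/|1-\alpha|)$ for all gains and all $P\ge1$.
\end{lemma}

\begin{proof}
Let $r=r(\alpha)m$. If $\alpha<1$, each transmitter adds a private i.i.d.\ Gaussian signal of power $P^{-\alpha}/2$ to its input. It arrives at the other receiver with power $O(1)$. If $r=0$, these signals (or silence) suffice.

Otherwise take $0<\ln Q\le r$ and $b=d\ln Q/r$. Let $a_1,a_2,u_1,u_2\sim\mathcal N(0,Q^2I_d)$ be independent, with public residues modulo $\Lambda$. Let $v_k$ consist of $a_k$ and the private signal. Set
\begin{align*}
\xi_1&=Q^{-1}\bigl(h_{22}e^{-(\alpha-1)^+m}a_1,\ h_{12}e^{-(1-\alpha)^+m}u_1\bigr),\\
\xi_2&=Q^{-1}\bigl(h_{21}e^{-(1-\alpha)^+m}u_2,\ h_{11}e^{-(\alpha-1)^+m}a_2\bigr).
\end{align*}
At receiver 1, the private signals and the noise have total standard deviation $\asymp e^{(1-\alpha)^+m}$. After division by it, the received vector before projection is
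\[
s=Q^{-1}\bigl(G_aa_1+G_uu_2,\ G_0(a_2+u_1)\bigr).
\]
In increasing order, the three coefficients are $\asymp e^{e_1},e^{e_2},e^{e_3}$, with $G_0\asymp e^{e_2}$ and
\[
(e_1,e_2,e_3)=\begin{cases}(3\alpha-2,\ 2\alpha-1,\ \alpha)m,&\alpha\le1,\\ (2-\alpha,\ 1,\ \alpha)m,&\alpha\ge1.\end{cases}
\]
We have $e_1\ge r$, $e_3\ge3r$ and $e_2=(e_1+e_3)/2\ge2r$.

Choose $\ln Q=\min\{r,e_3-e_1\}$, so that $d/b=O(1+1/|1-\alpha|)$. In the first block, the standard deviation of the weaker term is at most a constant times the lattice scale of the stronger term. Use the chain rule and apply Lemma~\ref{lm:lat}(b) three times: to the stronger term, to the weaker given the stronger, and to $a_2$ given everything else. This yields
\begin{align}
H(\fl{e^{-t}s}|D)&\ge d\sum_{j=1}^3\min\{(e_j-t)^+,\ln Q\}-O(d)\nonumber\\
&\ge b\sum_{j=1}^3\min\{(jr-t)^+,r\}-O(d)=b(3r-t)^+-O(d).\label{eq:prof}
\end{align}
By Lemma~\ref{lm:proj}, $\hen(y_1|\omega)\ge3br+b(1-\alpha)^+m-O(d)$. By \eqref{eq:res},
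\begin{align*}
\hen(y_1|v_1,\omega)&\le H(u_2|D)+H(a_2+u_1|D)+O(b)\le2br+O(d),\\
I(v_1;y_2|v_2,\omega)&\le H(a_1+u_2|D)-H(u_2|D)+O(b)\le O(d).
\end{align*}
Thus $R_1\ge r+(1-\alpha)^+m-O(d/b)$, and likewise for $R_2$.
\end{proof}

\subsection{Rate analysis when $\alpha=1$}

\begin{lemma}\label{lm:ach2}
Let $\alpha=1$ and let $p/q$ satisfy \eqref{eq:dir}. Then $\Gamma\le O(1+m/(q^2\ln2q))$. As $p\to\infty$, uniformly in the other parameters,
\[
\Gamma\le\frac{(2+o(1))m}{9p^2\ln p}+O(1).
\]
\end{lemma}

\begin{proof}
Since $\Gamma\le2m/3$, we may assume that $m$ is large. Then $1/5\le p/q\le5$, and we may also assume that $p$ is large.

\emph{1) A single layer.} Suppose $\ln p>m/20$. Use the preceding scheme with $Q=q$ and $r=m/3$, so that $1\le d/b=O(1)$. The first block of $s$ is $\lambda a_1+u_2$ times a factor $\asymp e^m/q$. The vector $\lambda a_1+u_2$ differs from $Z=(pa_1+qu_2)/q$ by at most $1/q$ per coordinate in root mean square.

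Given $D$, the vector $Z$ lies in a coset of $q^{-1}\Lambda$. It determines $a_1\bmod q\Lambda$, and together with $a_1$ it determines $u_2$. Hence $H(Z|D)\ge2d\ln q-o(d)$. For $t\le m$, Lemma~\ref{lm:lat}(b) gives
\[
H(\fl{e^{-t}s}|D)\ge d\min\{m-t,2\ln q\}+d\min\{m-t,\ln q\}-O(d)\ge b(m-t)-O(d).
\]
Using this in place of \eqref{eq:prof} gives $\Gamma\le O(1)$.

\emph{2) The chain.} Suppose now that $\ln p\le m/20$. The two largest primes below $p$ are $(1-o(1))p$, and at most one of them divides $q$. Let $N$ be one that does not. Put
\[
L=\Bigl\lfloor\frac m{20\ln p}\Bigr\rfloor,\quad \rho=\ln(N^3+N),\quad b=\frac{Ld\rho}m,\quad \mu=\lambda N^2,\quad G=N\mu^L .
\]
Then $5\le d/b=O(1)$, $e^\rho\le pN^2$ and $\gcd(q,pN)=1$.

Take independent vectors $X_i,Y_i\sim\mathcal N(0,N^2(N^2+1)I_d)$ for $0\le i<L$, and $X_L\sim\mathcal N(0,N^2I_d)$. Let $D$ consist of all their residues modulo $\Lambda$, together with $X_0\bmod N\Lambda$. Set
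\begin{align*}
v_1&=(X_i\bmod N\Lambda)_{1\le i\le L},& \xi_1&=\frac1{h_{11}G}\sum_{i=0}^L\mu^iX_i,\\
v_2&=(Y_i\bmod N\Lambda)_{0\le i<L},& \xi_2&=\frac N{h_{12}G}\sum_{i=0}^{L-1}\mu^iY_i .
\end{align*}
Summing the variances shows that $\E\|\xi_k\|^2=O(d)$. Up to factors $\asymp e^m/G$, the received vectors before projection are
\[
s_1=\sum_{i<L}\mu^iE_i+\mu^LX_L,\qquad s_2=X_0+\lambda N\sum_{i<L}\mu^iF_i,
\]
where $E_i=X_i+NY_i$ and $F_i=Y_i+NX_{i+1}$. In each sum, the layers are independent given $D$.

\emph{3) Leakage.} Given $E_i$, the vector $Y_i$ is Gaussian with covariance exactly $N^2I$. By Lemma~\ref{lm:lat}(a),
\begin{equation}\label{eq:hide}
I(Y_i\bmod N\Lambda;E_i)=o(d).
\end{equation}
Given $Y_i\bmod\Lambda$, the residues of $E_i$ and $X_i$ determine each other, both modulo $N\Lambda$ and modulo $\Lambda$. Therefore
\[
I(Y_i\bmod N\Lambda;E_i\,|\,v_1,D)\le I(Y_i\bmod N\Lambda;E_i\,|\,Y_i\bmod\Lambda)=o(d).
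\]
The same argument applies to $F_i$ for $i<L-1$. Given $F_{L-1}$, the variance of $X_L$ is at least $N^2/2$, so the last layer leaks $O(d)$. Both leakage terms in \eqref{eq:inner} are thus $O(d)$.

\emph{4) Entropies of the received vectors.} The standard deviation of $E_i$ is $e^\rho$, and $(v_1,D)$ determines $E_i\bmod N\Lambda$. So \eqref{eq:res} gives $H(E_i|v_1,D)\le d\ln(N^2+1)+o(d)$, and $H(X_L|v_1,D)=o(d)$. At receiver 2 the same bound holds for $F_i$, $i<L-1$. The end terms $X_0$ and $F_{L-1}$ contribute at most $\frac d2\ln(N^2+1)+\frac d2\ln(2N^2+1)+o(d)$. Hence
\begin{equation}\label{eq:cond}
H(s_k|v_k,D)\le Ld(\rho-\ln N)+O(d).
\end{equation}

Let $s_k^0$ be $s_k$ with $\lambda$ replaced by $p/q$, so that $\mu$ becomes $pN^2/q$. Given $D$, it lies in a coset of $q^{-L}\Lambda$. Since $q$ is invertible modulo $pN^2$, the vector $s_1^0$, together with $D$ and $E_0,\dots,E_{i-1}$, determines $E_i\bmod pN^2\Lambda$. By \eqref{eq:res}, \eqref{eq:hide} and $e^\rho\le pN^2$, the entropy of this residue given $D$ is $d\rho$ for $i\ge1$ and $d(\rho-\ln N)$ for $i=0$, up to $o(d)$. The last term $X_L$ supplies $d\ln N$.

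Likewise, $s_2^0$ successively determines $X_0\bmod pN\Lambda$, the residues $F_i\bmod pN^2\Lambda$ for $i<L-1$, and $F_{L-1}$. Up to $o(d)$, these contribute $\frac d2\ln(N^2+1)$, then $d\rho$ each, and finally at least $H(Y_{L-1}|D)=d\ln N+\frac d2\ln(N^2+1)$. By the chain rule,
\begin{equation}\label{eq:full}
H(s_k^0|D)\ge Ld\rho-o(d),\qquad k=1,2.
\end{equation}

\emph{5) Finite resolution.} Each $s_k$ is a polynomial in $\lambda$ of degree at most $L$, whose coefficients have standard deviation $O(p^{3L})$. Also $|\lambda-p/q|\le p^{-6L}$. So $s_k-s_k^0$ has standard deviation $O(L^25^Lp^{-3L})=O(q^{-L})$. We claim that, for $u\ge0$ and $\tau\asymp Ge^{-u}$,
\begin{equation}\label{eq:prof2}
H(\fl{s_k/\tau}|D)\ge d\min\{u/5,L\rho\}-O(d).
\end{equation}
Note that $\mu q\le N^4$. If $u\ge(4L+1)\ln N$, then $\tau=O(q^{-L})$, and \eqref{eq:prof2} follows from \eqref{eq:full} and Lemma~\ref{lm:lat}(b).

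For smaller $u$, fix $0\le j<L$ and condition on all vectors except $X_{L-j},\dots,X_L$. What remains of $s_k$ is $\mu^{L-j}\sum_{i=0}^j\mu^iX_{L-j+i}$. Replace $\lambda$ by $p/q$ in the inner sum. The result lies in a coset of $c\Lambda$ with $c=\mu^{L-j}q^{-j}$, and the replacement error has standard deviation $O(c)$. The residue argument of step 4 gives it entropy at least $(j+1)d\ln N-o(d)$. Thus
\[
H(\fl{s_k/\tau}|D)\ge d(j+1)\ln N-d\bigl((4j+1)\ln N-u\bigr)^+-O(d).
\]
If $u<\ln N$, take $j=0$. Otherwise take the largest $j$ with $(4j+1)\ln N\le u$, for which $u<5(j+1)\ln N$. This proves \eqref{eq:prof2}.

\emph{6) Secure rate.} Since $d\ge5b$ and $Ld\rho=bm$, the bound \eqref{eq:prof2} with $u=m-t$ allows us to apply Lemma~\ref{lm:proj} with $M=m$. With \eqref{eq:cond},
\[
I(v_k;y_k|\omega)\ge I(s_k;y_k|\omega)-H(s_k|v_k,D)\ge Ld\ln N-O(d).
\]
Subtracting the leakage and dividing by $b$ gives $R_k\ge m\ln N/\rho-O(1)$. Therefore
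\[
\Gamma\le\frac{2m\ln(1+N^{-2})}{3\rho}+O(1)\le\frac{2m}{9N^2\ln N}+O(1),
\]
and $N=(1-o(1))p$ completes the proof.
\end{proof}

\section{Converse}\label{sec:conv}

\begin{lemma}\label{lm:conv}
Let $\alpha=1$ and $|\lambda-p/q|\le e^{-m}$. Then $\Gamma\ge cm/(q^2\ln2q)-O(1)$ for an absolute $c>0$. As $p\to\infty$, uniformly in the other parameters,
\[
\Gamma\ge\frac{(2-o(1))m}{9p^2\ln p}-O(1).
\]
\end{lemma}

The proof rests on a statement about discrete entropy. By a \emph{variable} we mean a random vector with rational coordinates, together with discrete side information given which it has finite entropy. Entropies of sums of variables are always conditional on the side information of all variables involved. Independence and copying include the side information. For independent variables $Z$ and $V$, write
\[
T_Z(V)=H(Z+V)-H(Z)=I(V;Z+V).
\]

\begin{lemma}\label{lm:key}
Let $X$ and $U$ be independent variables.
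\begin{enumerate}
\item[(a)] With $J=\fl{\log_2\max\{p,q\}}+1$,
\[
3\,T_X(\tfrac qpU)\le H(X)+2^{27J+1}T_X(U).
\]
\item[(b)] For every $\delta>0$ there are $\theta>0$ and $p_0$, depending only on $\delta$, with the following property. If $p\ge p_0$, $q\le5p$, $\sigma>0$, and
\[
H(X)\le(4\ln p+\theta)\sigma,\qquad T_X(\tfrac qpU)\ge(2\ln p-\theta)\sigma,
\]
then $T_X(U)\ge(1-\delta)\sigma/p^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:ent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:conv}]
By \eqref{eq:outer} we may assume that $m$ is large, so $1/5\le p/q\le5$. Take a code of length $n$ whose sum rate is within one of $C_{\rm sum}$ and whose Fano and leakage terms are at most $n$. Write $\approx$ and $\lesssim$ for relations that hold up to $O(n)$, and let $\hat H(s)=H(\fl s)$.

If $s\in\R^n$ is within mean square distance $O(n)$ of a function of $Y$, then $\hat H(s|Y)=O(n)$. This is the maximum-entropy bound for integer vectors. So $\hat H$ changes by $O(n)$ under a perturbation of bounded power, or under scaling by a factor $\asymp1$. Since also $I(s;s+z|\fl s)=O(n)$, we may exchange $s+z$ and $\fl s$ in a mutual information with the messages at cost $O(n)$.

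Let $s_k$ be the noiseless part of $y_k^n$. Put $r_k=nR_k$ and $t_k=\hat H(\sqrt Px_k^n)$. Reliability and data processing give
\[
r_k\approx\hat H(s_k)-\hat H(s_k|w_k)\approx t_k-\hat H(\sqrt Px_k^n|w_k).
\]
Secrecy and reliability give $\hat H(s_1|w_2)\approx\hat H(s_1)$ and $\hat H(s_2|w_2)\approx\hat H(s_2|w_1,w_2)$.

Let $X=\fl{\sqrt Ph_{21}x_1^n}$, and let $U=\fl{\sqrt Ph_{22}x_2^n}$ with side information $w_2$. Put $\epsilon_2=T_X(U)\ge0$, so that $\epsilon_2\approx\hat H(s_2|w_2)-t_1$. Define $\epsilon_1$ by exchanging the users. Then
\[
t_1+\epsilon_2\approx\hat H(s_2|w_1,w_2)\lesssim(t_1-r_1)+(t_2-r_2),
\]
so $t_2\gtrsim r_1+r_2+\epsilon_2$. Consequently
\begin{equation}\label{eq:slack}
nm\gtrsim\hat H(s_1)\approx r_1+t_2+\epsilon_1\gtrsim2r_1+r_2+\epsilon_1+\epsilon_2 .
\end{equation}
Adding the same bound with the users exchanged gives
\begin{equation}\label{eq:eps}
n\Gamma\gtrsim\tfrac23(\epsilon_1+\epsilon_2).
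\end{equation}
The two bounds also show that every inequality in \eqref{eq:slack} is tight up to $O(\Delta)$, where $\Delta=n(1+|\Gamma|)$. Hence $r_k=nm/3$, $t_k=2nm/3$ and $\hat H(s_k)=nm$, each up to $O(\Delta)$.

We have $(h_{21}/h_{11})s_1=\sqrt Ph_{21}x_1^n+\lambda^{-1}\sqrt Ph_{22}x_2^n$ and $|\lambda^{-1}-q/p|=O(P^{-1/2})$. So this vector is within mean square distance $O(n)$ of $X+\frac qpU$. It follows that $H(X+\frac qpU|w_2)\gtrsim\hat H(s_1|w_2)\approx\hat H(s_1)$. Therefore
\begin{equation}\label{eq:hyp}
H(X)\le\tfrac23nm+O(\Delta),\qquad T_X(\tfrac qpU)\ge\tfrac13nm-O(\Delta).
\end{equation}

The second claim is immediate if $m\le p^2$ or $\Gamma\ge m/p^2$. Otherwise $\Delta=O(nm/p^2)$. For large $p$, \eqref{eq:hyp} then gives the hypotheses of Lemma~\ref{lm:key}(b) with $\sigma=nm/(6\ln p)$. So $\epsilon_2\ge(1-\delta)nm/(6p^2\ln p)$, and the same holds for $\epsilon_1$. Now \eqref{eq:eps} gives the second claim.

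This also gives the first claim for all but finitely many fractions. For each remaining fraction, Lemma~\ref{lm:key}(a), \eqref{eq:eps} and \eqref{eq:hyp} give $nm/3\le C_{p,q}\Delta$, which suffices by \eqref{eq:outer}.
\end{proof}

\section{Proof of Lemma~\ref{lm:key}}\label{sec:ent}

\subsection{Elementary rules and proof of part (a)}

Let $Z_1$, $Z_2$ and $(V_1,V_2)$ be independent, where $V_1$ and $V_2$ may depend on each other. Data processing from the two outputs $V_i+Z_i$ to their sum gives
\begin{equation}\label{eq:R1}
T_{Z_1+Z_2}(V_1+V_2)\le T_{Z_1}(V_1)+T_{Z_2}(V_2).
\end{equation}
This step is familiar from proofs of the entropy power inequality \cite{Rioul}. The case $V_2=0$ is the inequality of Kaimanovich and Vershik \cite{KV}. For independent $Z,V,V'$, combining that case with $T_Z(V+V')=T_Z(V)+T_{Z+V}(V')$ gives
\begin{equation}\label{eq:R2}
T_Z(V+V')\le T_Z(V)+T_Z(V'),\qquad T_Z(V')\le T_Z(V)+T_V(V').
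\end{equation}
Also $T_{cZ}(cV)=T_Z(V)$ for rational $c\ne0$, and adding an independent variable never lowers entropy.

For a variable $V$, let $S_k$ be a sum of $k$ independent copies. Put $g(k)=H(S_k)$ and $\gamma(k)=g(k+1)-g(k)$. Different occurrences of such sums are independent unless stated otherwise. The function $\gamma$ is nonincreasing, so $\gamma(k)\le g(k)/k$. Splitting $S_k$ into $a$ blocks of at least $M$ terms and using \eqref{eq:R1} and \eqref{eq:R2}, we get
\begin{equation}\label{eq:block}
T_{S_k}(aS_j)\le aj\,\gamma(M)\qquad\text{for integers $a\ge0$, $M\ge1$ with }aM\le k .
\end{equation}

The next bound uses a digit expansion, as do \cite{Bukh,WSV}, but in an arbitrary base.

\begin{lemma}\label{lm:digit}
If $a\ge2$ is an integer, $a^J>\max\{p,q\}$ and $V'$ is an independent copy of $V$, then
\[
H(pV+qV')-H(V)\le J\bigl[g(a^2)-g(1)+3a\gamma(a)\bigr].
\]
\end{lemma}
\begin{proof}
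Let $W$ be an integer combination of $V$ and $V'$, and let $W'$ be one with coefficients in $\{0,\dots,a-1\}$. By \eqref{eq:R1}--\eqref{eq:block},
\begin{align*}
H(S_1+aW+W')&\le H(S_{a^2}+aS_1+aW+W')\\
&\le H(S_{a^2}+aS_1)+T_{S_1}(W)+T_{S_{a^2}}(W')\\
&\le g(a^2)+3a\gamma(a)+T_{S_1}(W).
\end{align*}
So appending one base-$a$ digit to both coefficients of $W$ raises $T_{S_1}(W)$ by at most the bracket. Start from $W=0$ and append $J$ digits. Finally, $H(pV+qV')\le H(V)+T_{S_1}(pV+qV')$.
\end{proof}

Now form $S_k$ and $g$ from $U$, and let $\epsilon=T_X(U)$. By \eqref{eq:R2},
\begin{equation}\label{eq:two}
g(k)\le H(X)+k\epsilon,\qquad H(pS_k+qU)-g(k)\ge T_X(\tfrac qpU)-k\epsilon .
\end{equation}
Lemma~\ref{lm:digit} with $V=S_k$ and $a=2$ bounds $H(pS_k+qU)-g(k)$ by $9J[g(2k)-g(k)]$. Summing over $k=1,2,4,\dots,2^{27J-1}$ gives
\[
27J\,T_X(\tfrac qpU)-2^{27J}\epsilon\le9J\bigl(H(X)+2^{27J}\epsilon\bigr).
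\]
This proves part (a).

\subsection{An asymptotic entropy power inequality}

From now on, all objects depend on an index along which $p\to\infty$ and $q\le5p$. The symbols $O$, $o$ and $\asymp$ refer to this index, and their constants may depend on fixed parameters. Put $\ell=\ln p$. We divide all entropies by a positive number $\sigma$, which may depend on the index. The rules above are homogeneous, so they remain valid.

Call $V$ \emph{full} if $H(pV+qV')-H(V)\ge(2-o(1))\ell$ for an independent copy $V'$.

\begin{lemma}\label{lm:epi}
In both statements, assume that the variables are independent and at least one is full.
\begin{enumerate}
\item[(a)] For fixed $N\ge2$,
\[
H(V_1+\dots+V_N)-\frac1N\sum_{i}H(V_i)\ge\ln N-o(1).
\]
\item[(b)] For every $\eta>0$ there is an integer $n\ge2$, depending only on $\eta$, such that
\[
nT_V(V')+H(V)-H(V')\ge\ln n+1-\eta-o(1).
\]
\end{enumerate}
\end{lemma}

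\begin{proof}
Each left side has the form
\[
\Phi(\mathbf V)=\sum_ic_i\Bigl[H\Bigl(\sum_jV_j\Bigr)-H(V_i)\Bigr]\ge0,
\]
with $c_i=1/N$ in (a) and $(c_1,c_2)=(n-1,1)$ in (b). Call $V$ and $W$ \emph{close} if $T_V(W)+T_W(V)=O(1)$ for independent copies. This relation is transitive by \eqref{eq:R2}. If a claim fails, restrict to a subsequence on which it fails by a fixed amount. There $\Phi$ is bounded, so the given variables are pairwise close. Let $\mathcal C$ be the class of all sequences of variables close to them.

Every $W\in\mathcal C$ is full. Indeed, for a full $V\in\mathcal C$ and independent copies $V',W'$, \eqref{eq:R1} gives
\[
H(pV+qV')\le H(pW+qW')+2T_W(V),
\]
while $H(W)\le H(V)+T_V(W)$.

The class $\mathcal C$ is closed under independent sums, by \eqref{eq:R1} and \eqref{eq:R2}. For independent $V,W\in\mathcal C$, let $F$ be $V$ with $V+W$ and the side information of $W$ added to its side information. Then $H(F)=H(V)-T_W(V)=H(V)-O(1)$, and $H(F+Z)\le H(V+Z)$ for independent $Z$. So $F\in\mathcal C$ too.

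Let $\kappa$ be the infimum of $\liminf\Phi$ over all independent tuples from $\mathcal C$. It suffices to bound $\kappa$ below. For two independent tuples $\mathbf V,\mathbf W$, form $F_i$ from $(V_i,W_i)$ as above. The chain rule gives
\begin{align*}
H(V_i)+H(W_i)&=H(V_i+W_i)+H(F_i),\\
H\Bigl(\sum V_i\Bigr)+H\Bigl(\sum W_i\Bigr)&\ge H\Bigl(\sum(V_i+W_i)\Bigr)+H\Bigl(\sum F_i\Bigr).
\end{align*}
Hence $\Phi(\mathbf V)+\Phi(\mathbf W)\ge\Phi(\mathbf V+\mathbf W)+\kappa-o(1)$. For $\zeta>0$, choose a tuple and a subsequence on which $\Phi\le\kappa+\zeta$. By induction, for fixed $k$, a sum of $k$ independent tuples with this property satisfies
\begin{equation}\label{eq:near}
\Phi\le\kappa+k\zeta+o(1)
\end{equation}
on that subsequence.

(a) The cyclic shifts of the chosen tuple have the same value of $\Phi$. Their sum is a tuple of $N$ independent copies of $W=\sum_iV_i$. Form $g$ and $\gamma$ from $W$. By \eqref{eq:near},
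\[
g(Nk)-g(k)\le\kappa+Nk\zeta+o(1).
\]
Fix $j\ge1$, and put $a=N^j$ and $\kappa'=\kappa+Na^2\zeta$. Then $g(a^2)-g(1)\le2j\kappa'+o(1)$ and $a\gamma(a)\le2[g(a)-g(a/N)]\le2\kappa'+o(1)$. Since $W$ is full, Lemma~\ref{lm:digit} with $J=\ell/\ln a+O(1)$ gives
\[
2\le\frac{(2j+6)\kappa'}{j\ln N}.
\]
Letting $\zeta\to0$ and then $j\to\infty$ gives $\kappa\ge\ln N$.

(b) Fix $N\ge2$ and $n\ge2(N+1)$. We may assume $\kappa<\ln n+1$. Fix $J$ with $3(\ln n+1)/J\le\ln N/\ln n$. Put $K=N^J$, and take $\zeta$ with $\kappa+K\zeta<\ln n+1$. Form $S_k,g$ and $S_k',g'$ from the two components of the chosen pair. By \eqref{eq:near}, eventually $\Phi_k:=\Phi(S_k,S_k')\le\ln n+1$ for all $k\le K$. On the other hand,
\[
\Phi_k\ge|g(k)-g'(k)|,\qquad \Phi_k\ge T_{S_k}(S'_{nk})+g(k)-g'(k)\ge g'(nk)-g'(k).
\]
These bounds give $g(K)-g(1)\le(\ln K/\ln n+3)(\ln n+1)$. So some $k\in\{N,N^2,\dots,K\}$, fixed along a further subsequence, satisfies
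\[
g(k)-g(k/N)\le(1+2/\ln n)\ln N .
\]
Let $n'=\fl{n/(N+1)}$. Apply (a) to $N$ copies of $S_{k/N}$ and one of $S'_{n'k}$, and then to $n'$ copies of $S'_k$. This gives
\[
(N+1)H(S_k+S'_{n'k})\ge Ng(k/N)+g'(k)+\ln n'+(N+1)\ln(N+1)-o(1).
\]
Since $nT_{S_k}(S_k')\ge(N+1)T_{S_k}(S'_{n'k})$, we obtain
\[
\Phi_k\ge\ln\bigl(n'(N+1)\bigr)+N\ln\Bigl(1+\frac1N\Bigr)-\frac{2N\ln N}{\ln n}-o(1).
\]
By \eqref{eq:near} and $\zeta\to0$, the same bound holds for $\kappa$. It exceeds $\ln n+1-\eta$ if first $N$ and then $n$ are chosen large enough.
\end{proof}

\subsection{Proof of part (b)}

If part (b) fails for some $\delta\in(0,1)$, there is a sequence with $p\to\infty$ on which, in units of $\sigma$,
\[
H(X)\le4\ell+o(1),\qquad T_X(\tfrac qpU)\ge2\ell-o(1),\qquad T_X(U)\le(1-\delta)/p^2 .
\]
Form $S_k,g,\gamma$ from $U$. Then $g(1)\ge2\ell-o(1)$. For $k\le p^2$, \eqref{eq:two} shows that $g(k)\le4\ell+O(1)$ and that $S_k$ is full. In particular, $\gamma(k)=O(\ell/k)$.

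\emph{1) Choosing regular scales.} Extend $g$ to a concave function by linear interpolation, and let $\psi(k)=g(k)-\ln k-2\ell$. Lemma~\ref{lm:epi}(a) applies to $S_k$ along every sequence of integers $k\le p^2$. So, for each fixed $N$,
\begin{equation}\label{eq:mono}
\psi(Nk)\ge\psi(k)-o(1)
\end{equation}
uniformly over these integers. As $\gamma(k)=O(\ell/k)$, this also holds for real $k\in[\ell^2,p^2]$. We have $\psi(1)\ge-o(1)$, and $\psi\le O(1)$ on $[p^2/2,p^2]$. Iterating \eqref{eq:mono} with $N=2$ and using the monotonicity of $g$ gives $\psi=o(\ell)$ uniformly on $[1,p^2]$.

The integral of $\psi(Ne^x)-\psi(e^x)$ over $[\ell/8,7\ell/4]$ telescopes to $o(\ell)$. By \eqref{eq:mono}, the integral of its absolute value is also $o(\ell)$. Hence, for each fixed rational $r>0$,
\[
\int_{\ell/4}^{3\ell/2}|\psi(re^x)-\psi(e^x)|\,dx=o(\ell).
\]
Average over $\ln A\in[\ell/4,\ell/2]$ and diagonalize over $r$. This gives $A\in[p^{1/4},p^{1/2}]$ such that $g(ru)-g(u)\to\ln r$ for every rational $r>0$ and each $u\in\{A,A^2,pA\}$. Concave functions that converge to $\ln r$ on the rationals converge locally uniformly, together with their one-sided derivatives. For these three values of $u$, therefore,
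\begin{equation}\label{eq:reg}
k\gamma(k)\to1,\qquad g(k')-g(k)=\ln(k'/k)+o(1)\qquad\text{whenever }k,k'\asymp u .
\end{equation}

\emph{2) The entropy near scale $p^2$.} Fix $0<\eta<\delta/4$, take $n$ from Lemma~\ref{lm:epi}(b), and fix an integer $i\ge37/\eta$. For $k\le p^2$, that lemma gives
\begin{equation}\label{eq:tr}
T_{S_k}(V)\le\frac{1+o(1)}n\quad\Longrightarrow\quad H(V)\le g(k)-\ln n+\eta+o(1).
\end{equation}
Let $B=\fl{p/A}$, and write $p=Ba+t$ and $q=Ba'+t'$ with $0\le t,t'<B$. Then $a\sim p/B\sim A$ and $a'\le6a$. Using the same $S_i$ and $U$ in both, put
\[
W=aS_i+a'U,\qquad W'=tS_i+t'U,
\]
so that $BW+W'=pS_i+qU$. Set
\[
k_1=n(i+37)a^2,\quad k_2=\fl{p^2/n},\quad j=\fl{k_2/(nB^2)}\sim a^2/n^2,\quad j_0=B^2\lceil\ell^2\rceil .
\]
We have $k_1/a\asymp A$, $k_1\asymp j\asymp A^2$ and $k_2/B\asymp pA$. By \eqref{eq:block}, \eqref{eq:reg} and $\gamma(k)=O(\ell/k)$,
\begin{align*}
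T_{S_{k_1}}(W+S_j)&\le ia\gamma(k_1/a)+6a\gamma(\fl{k_1/(6a)})+j\gamma(k_1)\le(1+o(1))/n,\\
T_{S_{k_2}}(BS_j+S_{j_0})&\le Bj\gamma(\fl{k_2/B})+j_0\gamma(k_2)\le(1+o(1))/n,\\
T_{S_{j_0}}(W')&\le(i+1)B\gamma(j_0/B)=o(1).
\end{align*}
Add the independent variable $BS_j+S_{j_0}$ to $BW+W'$. Apply \eqref{eq:R1}, then \eqref{eq:tr} twice, and then \eqref{eq:reg}:
\begin{align*}
H(pS_i+qU)&\le H(BS_j+S_{j_0})+\bigl[H(W+S_j)-g(j)\bigr]+T_{S_{j_0}}(W')\\
&\le g(k_2)+g(k_1)-g(j)-2\ln n+2\eta+o(1)\\
&=g(k_2)+\ln n+\ln(i+37)+2\eta+o(1).
\end{align*}
By \eqref{eq:two} and \eqref{eq:mono}, the left side is at least $g(i)+2\ell-o(1)\ge4\ell+\ln i-o(1)$. Since $\ln(1+37/i)\le\eta$,
\[
g(k_2)\ge4\ell-\ln n-3\eta-o(1).
\]

\emph{3) The contradiction.} Apply Lemma~\ref{lm:epi}(b) to $X$ and the full variable $S_{k_2}$:
\[
p^2T_X(U)\ge nT_X(S_{k_2})\ge\ln n+1-\eta+g(k_2)-H(X)-o(1)\ge1-4\eta-o(1).
\]
This contradicts $p^2T_X(U)\le1-\delta$, and Lemma~\ref{lm:key} is proved.

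\section{Conclusion}

For the symmetric channel with gains in $(1,2]$, the GDoF formula of \cite{Chen} fails only at $\alpha=1$ with a rational cross ratio $p/q$. The loss is asymptotic to $2/(9p^2\ln p)$, and the same bounds decide when the formula is accurate to within a constant. For a fixed rational cross ratio, we have neither determined the exact value nor shown that the lower and upper GDoF coincide. Our converse gives no explicit rate for the $o(1)$ term.

\appendices

\section{Proof of Lemma~\ref{lm:lat}}

By \cite{ELZ}, there are lattices that are simultaneously good for covering and for Gaussian channel coding. Scale them to covolume $(2\pi e)^{d/2}$. Then the covering radius is $(1+o(1))\sqrt d$. For each $v<1$, an $\mathcal N(0,v^2I)$ vector lies in the Voronoi cell with probability tending to one.

Let $Z$ lie in a coset of $c\Lambda$. Add an independent vector uniform on the Voronoi cell of $c\Lambda$, and apply the Gaussian maximum-entropy bound. For large $d$ and any fixed $z$, this gives
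\begin{equation}\label{eq:max}
H(Z)\le\frac d2\ln\Bigl(2+\frac{\E\|Z-z\|^2}{dc^2}\Bigr).
\end{equation}
For (b), apply \eqref{eq:max} given $(D,\fl{s/\tau})$, with $z=\tau\fl{s/\tau}-\phi(D)$, and use Jensen's inequality.

For (a), we may take $c=1$ and mean zero. The entropy of the residue is at most $\hen(Z)$ and at most the logarithm of the covolume. For $v<1$, let $K$ be the lattice point nearest to $Z$, and let $\epsilon=\Pr[K\ne0]\to0$. Since $\E\|K\|^2\le4d$, \eqref{eq:max} gives
\[
H(K)\le\ln2+\frac{\epsilon d}2\ln(2+4/\epsilon)=o(d).
\]
So $\hen(Z\bmod\Lambda)\ge\hen(Z)-o(d)$. The entropy of the residue is nondecreasing in $v$, so letting $v\uparrow1$ settles the case $v\ge1$.

\section{Proof of Lemma~\ref{lm:proj}}

We use the energy method for projections \cite{Kaufman}. Let $b'=\fl{\nu b}$ and $|x|=\|x\|/\sqrt{\nu d'}$. Let $\mathcal E$ be the event that, for each integer $0\le t\le M$, the value of $\fl{e^{-t}s^\nu}$ has probability at most $\exp(\nu-\nu H(\fl{e^{-t}s}|D))$ given $D^\nu$. By the law of large numbers, $\Pr[\mathcal E]\to1$.

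Fix a value of $D^\nu$ with $\Pr[\mathcal E|D^\nu]\ge1/2$. Let $\tilde s,\tilde s'$ be independent samples of $s^\nu$ given this value and $\mathcal E$. A ball of radius one for $|\cdot|$ meets $e^{O(\nu d)}$ unit cubes. Hence
\begin{equation}\label{eq:ball}
\Pr\bigl[|\tilde s-\tilde s'|\le e^t\bigr]\le e^{-\nu b(M-t)+O(\nu d)},\qquad t=0,\dots,\fl M.
\end{equation}
Let $f_\Theta$ be the density of $\Theta\tilde s+z$ given $\Theta$. Gaussian integration gives
\[
\E_\Theta\int f_\Theta^2=(4\pi)^{-b'/2}\,\E\bigl(1+|\tilde s-\tilde s'|^2/2\bigr)^{-b'/2}.
\]
Split the last expectation at the radii $e^t$ and use \eqref{eq:ball}. For large $\nu$, it is at most $(M+2)e^{-\nu bM+O(\nu d)}$. By Jensen's inequality,
\[
\hen(\Theta\tilde s+z\,|\,\Theta)\ge-\ln\E_\Theta\int f_\Theta^2\ge\nu bM-O(\nu d).
\]
Subtracting $\hen(z)=O(\nu d)$ gives the same bound for the mutual information. The indicator of $\mathcal E$ is a function of $(s^\nu,D^\nu)$, so conditioning on it does not increase the mutual information in the lemma. The remaining cases have vanishing probability and contribute a nonnegative amount, which completes the proof.

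\begin{thebibliography}{99}
\bibitem{Shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, 1949.
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.
\bibitem{TY} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{LMSY} R.~Liu, I.~Mari\'c, P.~Spasojevi\'c, and R.~D. Yates, ``Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{XU} J.~Xie and S.~Ulukus, ``Secure degrees of freedom of one-hop wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Chen} J.~Chen, ``Secure communication over interference channel: To jam or not to jam?'' arXiv:1810.13256.
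\bibitem{HY} X.~He and A.~Yener, ``Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels,'' arXiv:0907.5388.
\bibitem{BSP} P.~Babaheidarian, S.~Salimi, and P.~Papadimitratos, ``Security in the Gaussian interference channel: Weak and moderately weak interference regimes,'' arXiv:1604.07386.
\bibitem{FW} R.~Fritschek and G.~Wunder, ``On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds,'' arXiv:1712.04274.
\bibitem{CL} J.~Chen and F.~Li, ``Adding a helper can totally remove the secrecy constraints in interference channel,'' arXiv:1812.00550.
\bibitem{CJ} Y.-C. Chan and S.~A. Jafar, ``Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?'' arXiv:2011.12947.
\bibitem{EO} R.~Etkin and E.~Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
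\bibitem{WSV} Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{SB} D.~Stotz and H.~B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866.
\bibitem{Bukh} B.~Bukh, ``Sums of dilates,'' \emph{Combin. Probab. Comput.}, vol.~17, 2008.
\bibitem{Tao} T.~Tao, ``Sum-difference exponents for boundedly many slopes, and rational complexity,'' arXiv:2511.15135.
\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025.
\bibitem{GN} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{CDL} A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
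\bibitem{Rioul} O.~Rioul, ``Information theoretic proofs of entropy power inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, 1983.
\bibitem{ELZ} U.~Erez, S.~Litsyn, and R.~Zamir, ``Lattices which are good for (almost) everything,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{Kaufman} R.~Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol.~15, 1968.
\end{thebibliography}
\end{document}
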